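\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}_\infty}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Half-Dimension Threshold: A Sharp Universal Approximation Theorem for Symplectic Maps and Networks}
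\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-30pt}

\begin{abstract}
We determine how small the set can be on which a symplectic map fails to approximate a volume-preserving one. In dimension $2d\ge4$, the Eliashberg--Gromov theorem says that this set cannot be empty, and a construction of Katok makes its volume small. We show that the transition between the two occurs exactly at dimension $d$. We prove that: (i) on every symplectic manifold, Hamiltonian diffeomorphisms approximate the whole identity component of the volume-preserving group uniformly outside sets of arbitrarily small $\sigma$-dimensional Hausdorff content if and only if $\sigma>d$; (ii) on a cube, they approximate every volume-preserving embedding in the Sobolev space $W^{s,p}$, $0<s<1$, when $p<d/s-16d$, and only the symplectic ones when $p>d/s$; (iii) for $1/2<s<1$, universal approximation in $W^{s,p}$ holds if and only if $sp<1$; and (iv) the same thresholds hold for Symplectic Generative Networks, that is, for leapfrog integrators of a single separable neural Hamiltonian.
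\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative model that moves its latent variable by a Hamiltonian flow has no Jacobian determinant to compute for that motion. The price is that the flow preserves the symplectic form, which is a much stronger condition than preserving volume. Aich and Aich \citep{Aich}, who introduced Symplectic Generative Networks (SGNs), argue that nothing is lost. Their Theorem~6.1 asserts that SGNs approximate every volume-preserving diffeomorphism of $\R^{2d}$ isotopic to the identity, uniformly on compact sets.

For $d\ge2$ this assertion is false. By the Eliashberg--Gromov theorem \citep{Eliashberg,GromovPDR}, a diffeomorphism that is a uniform limit of symplectic maps is itself symplectic. The assertion does become true if one discards a set of small volume, by a construction of Katok \citep{Katok}. But that construction tears phase space into small cubes and gives up along all the walls between them. This raises the question we address: how little of phase space must be given up to make symplectic maps universal?

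The answer is a set of half the dimension. We prove two forms of it.

\begin{enumerate}
\item \textbf{Uniform Approximation Off Small Sets (Theorems~\ref{thm:flex} and~\ref{thm:rigid}):}
Let $F$ be the time-one map of a compactly supported volume-preserving isotopy of a symplectic manifold of dimension $2d\ge4$. For every $\sigma>d$ and $\eps>0$ there is a Hamiltonian diffeomorphism $\phi$ such that
\[
\dist(\phi(z),F(z))\le\eps\quad\text{outside a union of balls with radii satisfying }\sum_i r_i^\sigma<\eps .
\]
For $\sigma\le d$, this is possible for all $\eps$ only if $F$ is symplectic. We decide the question for every Hausdorff gauge in place of $r^\sigma$.

\item \textbf{Approximation in Sobolev Norms (Theorems~\ref{thm:sobflex} and~\ref{thm:sobrigid}):}
Let $0<s<1$. The volume-preserving embeddings of a cube that are $W^{s,p}$-limits of Hamiltonian diffeomorphisms are
\[
\begin{array}{ll}
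\text{all of them,}&\text{if } sp<1 \text{ or } sp<d(1-16s),\\[2pt]
\text{only the symplectic ones,}&\text{if } sp>d, \text{ or if } s>\tfrac12\text{ and } sp\ge1 .
\end{array}
\]
Thus the critical value of $sp$ equals $1$ for $s>\frac12$, and tends to $d$ as $s\to0$.
\end{enumerate}

Both statements hold for the leapfrog architecture of \citep{Aich} (Corollary~\ref{cor:sgn}). The rigid halves follow quickly from known theorems. The main work is in the flexible halves.

\textbf{The Idea of the Construction:} It suffices to approximate one non-symplectic shear, in which a coordinate $t$ drives a Hamiltonian flow in the other planes. A symplectic map can do this, but the momentum conjugate to $t$ then recoils by the value of the Hamiltonian. We remove the recoil almost everywhere. To do so we draw a fine grid in each of the other $d-1$ planes. A Hamiltonian supported in the cells of any one grid can be written as a difference $U\circ T-U$, with $T$ a tiny translation. Its time-one map is then a commutator, which can be produced with almost no energy. What remains is supported near the product of all $d-1$ grids, and we run it during very short intervals of $t$. The recoil is therefore large only near a set of codimension $d$.

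Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the setting. Section~\ref{sec:isotopy} contains the construction. Sections~\ref{sec:flex} and~\ref{sec:sobolev} prove the approximation theorems, and Section~\ref{sec:rigid} proves the obstructions. Section~\ref{sec:sgn} transfers the results to SGNs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

\subsection{Symplectic vs.\ Volume-Preserving Maps}

\textbf{Uniform Rigidity:} Gromov showed that the uniform closure of the symplectic group among diffeomorphisms is essentially either the group itself or the volume-preserving group. He and Eliashberg proved that the first case holds \citep{Eliashberg,Gromov85,GromovPDR}. Laudenbach and Sikorav \citep{LS} proved rigidity for limits of closed Lagrangian submanifolds. Buhovsky and Opshtein \citep{BO} found flexibility in the restrictions of symplectic homeomorphisms to symplectic submanifolds of high codimension.

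\textbf{Flexibility in Measure:} Katok \citep{Katok} permutes slightly shrunken cubes by Hamiltonian flows. Kazandjian, Pozzoli and Sigalotti \citep{KPS} use the same device to study controllability of Liouville equations. The set on which control is lost is a neighborhood of a union of hypersurfaces, which corresponds to $\sigma>2d-1$.

\textbf{What Is New Here:} We lower $2d-1$ to the optimal value $d$. We also obtain convergence in spaces with $sp>1$, where jumps across hypersurfaces have infinite norm.

\subsection{Quantitative Non-Squeezing and Lagrangian Barriers}

\textbf{Removing Small Sets:} Biran \citep{Biran} discovered that deleting a Lagrangian complex can destroy all large symplectic balls. Sackel, Song, Varolgunes and Zhu \citep{SSVZ} proved that a closed set must have Minkowski dimension at least two if its removal lets a four-ball squeeze into a thinner cylinder. Opshtein and Schlenk \citep{OS} proved that, after removing finitely many Lagrangian discs, a four-ball embeds into any connected symplectic four-manifold of larger volume. Products of planar grids play a central part in their work. These results suggested to us both the critical dimension and the shape of the exceptional set.

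\textbf{What Is New Here:} Those theorems concern the existence of an embedding of a complement. We prescribe, up to $\eps$, where each point of the complement goes. Our maps are global Hamiltonian diffeomorphisms, and the dimension is arbitrary.

\subsection{Symplectic Networks and Borrowed Tools}

\textbf{Approximation by Shears:} Turaev \citep{Turaev} and Berger and Turaev \citep{BT} proved that compositions of position shears and momentum shears approximate Hamiltonian diffeomorphisms. Turaev's theorem underlies the universality of SympNets \citep{Jin} within the symplectic class. We use it only in Section~\ref{sec:sgn}.

\textbf{Commutators and Suspensions:} That a commutator with a low-energy map has low energy is an observation of Eliashberg and Polterovich \citep{EP}. Writing a product of disjointly supported maps as one commutator by telescoping is familiar from Sikorav's estimates of the Hofer norm and from \citep{BIP}. The suspension~\eqref{eq:susp} is the lifting step of symplectic folding \citep{LM}.

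\section{Setting}
\label{sec:model}

\subsection{Phase Space and Hamiltonian Dynamics}

Throughout, $d\ge2$. On $\R^{2d}$ we write $x$ for positions and $y$ for momenta, and put $\omega=\sum dx_i\wedge dy_i$ and $J=\begin{psmallmatrix}0&I\\-I&0\end{psmallmatrix}$. The flow of $J\nabla H$ is denoted $\phi_H^t$. A symplectic manifold $(M^{2d},\omega)$ has no boundary and carries a complete Riemannian metric. A map is volume-preserving if it preserves $\omega^d$. We write $\Ham(M)$ for the time-one maps of compactly supported time-dependent Hamiltonians, and $\Vol_0(M)$ for those of compactly supported time-dependent divergence-free fields.

We use three standard facts (see \citep{MS}).

\begin{enumerate}
\item \textbf{Composition:} If the paths $\alpha_t,\beta_t$ have Hamiltonians $H_t,G_t$, then $\alpha_t\beta_t$ has Hamiltonian $H_t+G_t\circ\alpha_t^{-1}$.

\item \textbf{Extension:} A smooth symplectic embedding of a closed cube into $\R^{2d}$ is the restriction of an element of $\Ham(\R^{2d})$. Likewise a volume-preserving one extends to an element of $\Vol_0(\R^{2d})$. (Join the embedding to the inclusion by rescaling, and cut off a primitive of the generating field.)

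\item \textbf{Suspension:} Put $m=d-1$. Write $(t,\tau)$ for the first conjugate pair and $w=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, for the others. Let $\psi_t$ be an isotopy of $\R^{2m}$ with Hamiltonian $H_t$. We call $\cE(t,w)=H_t(\psi_t(w))$ its \emph{energy}. Then
\begin{equation}\label{eq:susp}
\widehat\psi(t,\tau,w)=\bigl(t,\ \tau-\cE(t,w),\ \psi_t(w)\bigr)
\end{equation}
is symplectic. Indeed, the last component adds $dt\wedge d\cE$ to the pulled-back form, and the first two subtract it.
\end{enumerate}

\subsection{The Model Shear}

Call $(\bu,\bv)$ an \emph{isotropic pair} if these vectors are linearly independent and $\omega(\bu,\bv)=0$. Put $L_{\bu,\bv}=I+\bv(J\bu)^{\top}$. Its inverse is $L_{-\bu,\bv}$. The linear symplectic group acts transitively on isotropic pairs, so all these maps are symplectically conjugate to
\[
L(t,\tau,w)=(t,\ \tau,\ w+t\,e_{x_1}).
\]
The map $L$ preserves volume and is not symplectic.

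We will twice use that \emph{a skew form $\beta$ vanishing on all isotropic pairs is a multiple of $\omega$}. Indeed, $\beta(\bu,\cdot)$ vanishes on the kernel of $\omega(\bu,\cdot)$, so every vector is an eigenvector of $\omega^{-1}\beta$.

\subsection{Measuring the Error}

\begin{definition}[Approximation in Content]
A \emph{gauge} is a nondecreasing function $g:(0,1]\to(0,\infty)$. The \emph{content} of $E\subset M$ is
\[
\cH^g(E)=\inf\Bigl\{\sum_i g(r_i): E\subset\bigcup_iB(c_i,r_i),\ 0<r_i\le1\Bigr\}.
\]
We write $\cH^\sigma$ when $g(r)=r^\sigma$. A map $F:M\to M$ is \emph{$g$-approximable} if for every $\eps>0$ there is $\phi\in\Ham(M)$ with $\cH^g\{z:\dist(\phi(z),F(z))>\eps\}<\eps$.
\end{definition}

On a compact set, a diffeomorphism changes $\cH^g$ by at most a constant factor. This is because the image of a ball is covered by boundedly many balls of the same radius.

For a cube $\Omega\subset\R^{2d}$, $0<s<1$ and $1\le p<\infty$, the Sobolev norm is
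\[
\|\xi\|_{W^{s,p}}^p=\int_\Omega|\xi|^p+\iint_{\Omega\times\Omega}\frac{|\xi(z)-\xi(z')|^p}{|z-z'|^{2d+sp}}\,dz\,dz' .
\]
Suppose that $\xi$ vanishes outside $E$, that $|\xi|\le A$, and that $\xi$ is $A'$-Lipschitz with $A'\ge A$. Bounding the difference by $\min(2A,A'|z-z'|)$ gives
\begin{equation}\label{eq:interp}
\|\xi\|_{W^{s,p}}\le C\,|E|^{1/p}A^{1-s}(A')^{s}.
\end{equation}

\section{Low-Energy Isotopies}
\label{sec:isotopy}

Call $a\in C_c^\infty(\R^{2m})$ \emph{balanced} if, for each $i$, it changes sign under each of the reflections $(x_i,y_i)\mapsto(-x_i,y_i)$ and $(x_i,y_i)\mapsto(y_i,x_i)$. These generate a finite reflection group. Antisymmetrizing a function supported in one open chamber shows that there is a balanced $a$ with $a=y_1$ on a ball of any given radius.

Fix the step function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\theta'(u)=c\,e^{-1/(u(1-u))}$ in between. For every $0<\eta<1$ it satisfies
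\begin{equation}\label{eq:flat}
\theta'\le C_\eta\min(\theta,1-\theta)^{1-\eta},\qquad |\theta''|\le C_\eta(\theta')^{1-\eta}.
\end{equation}

\begin{proposition}[Concentration of Energy]
\label{prop:key}
Let $a$ be balanced. There are a ball $B\subset\R^{2m}$ and constants $C$ and $C_\eta$ $(0<\eta<1)$ with the following property. Let $k\ge1$ be an integer, $\eps=1/k$ and $0<r\le\eps^3/C$. Put
\[
\Delta=3^{-m}\eps^3,\qquad I_j=[j\Delta,\ j\Delta+r]\quad(0\le j<1/\Delta),\qquad I=\bigcup_jI_j .
\]
Then there is an isotopy $\psi_t$ with $\psi_0=\mathrm{id}$, generated by a smooth Hamiltonian on $\R\times\R^{2m}$ supported in $[0,1]\times B$, such that the following hold. Here $\cE$ is its energy and $D$ is the derivative in $(t,w)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $t\in[0,1]$: $|\psi_t-\phi_a^t|\le C\eps$ and $|D\psi|\le Cr^{-5}$.
\item For $t\notin I$: $|\cE|\le C\eps$ and $|D\cE|\le Cr^{-5}$.
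\item For $t\in I$: $|\cE|\le C\Delta/r$ and $|D\cE|\le C_\eta r^{-1-\eta}(1+|\cE|)$. Also $\cE=0$ for $t\in\partial I$.
\item The set $\{(t,w):t\in I,\ \cE(t,w)\ne0\}$ is covered by $C\eps^{-2d-1}r^{1-d}$ balls of radius $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Implicit constants depend only on $a$, and on $\eta$ where it appears. Put $h=\eps^3=3^m\Delta$.

\textbf{Step 1: A Partition of Unity by Pyramids.}\\
Consider three tilings of the plane by squares with centers $c=\eps(n_1,n_2)$, $n_1,n_2\in\Z$:
\begin{itemize}
\item $\cT_1$ has the tiles $\|z-c\|_\infty\le\eps$ with $n_1,n_2$ even;
\item $\cT_2$ has the tiles $\|z-c\|_\infty\le\eps$ with $n_1,n_2$ odd;
\item $\cT_3$ has the tiles $\|z-c\|_1\le\eps$ with $n_1+n_2$ odd.
\end{itemize}
On each tile of $\cT_\alpha$ put $\Pi_\alpha=1-\|z-c\|/\eps$, in the norm that defines the tile. At the point $\eps(x,y)$ with $x,y\in[0,1]$, the three functions equal $1-\max(x,y)$, $\min(x,y)$ and $|x-y|$. By symmetry $\Pi_1+\Pi_2+\Pi_3=1$ everywhere.

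List the $3^m$ functions $a\prod_i\Pi_{\alpha_i}(z_i)$ as $G_1,\dots,G_{3^m}$. Their sum is $a$. Put $f_0=0$ and $f_{3^m}=a$. For the other $\nu$, let $f_\nu$ be the mollification of $G_1+\dots+G_\nu$ at scale $\eps^2$. Since the $G_\nu$ are $O(\eps^{-1})$-Lipschitz,
\begin{equation}\label{eq:f}
|f_\nu-f_{\nu-1}-G_\nu|\lesssim\eps,\qquad|\nabla f_\nu|\lesssim\eps^{-1},\qquad|\nabla^2f_\nu|\lesssim\eps^{-3}.
\end{equation}
So, for times up to $h$, the flow of $f_\nu$ is $O(1)$-bi-Lipschitz and moves points by $O(\eps^2)$.

Divide $[0,1]$ into the \emph{slots} $[j\Delta,(j+1)\Delta]$, and write $j=3^mn+\nu-1$ with $1\le\nu\le3^m$. During this slot, $\psi_t$ will travel
\[
\text{from}\quad\Psi=\phi_{f_{\nu-1}}^h\phi_a^{nh}\quad\text{to}\quad\phi^h_{f_\nu}\phi_a^{nh}.
\]
These endpoints match from each slot to the next. The map $\Psi$ is $O(1)$-bi-Lipschitz, and it is $O(\eps^2)$-close to $\phi_a^t$ throughout the slot. From now on we fix a slot. The $i$-th plane then carries the tiling $\cT_{\alpha_i}$ that appears in $G_\nu$.

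\textbf{Step 2: A Commuting Family of Hamiltonians.}\\
Cut each tile $Q$ into $2k\times2k$ equal square \emph{cells}, of side $\eps^2$ or $\eps^2/\sqrt2$. For $1\le l\le k$ let $Q^l$ be the concentric square made of $2l\times2l$ cells.

We round corners as follows. Fix a smooth convex body $K_0$ with the symmetries of a square, with four flat sides parallel to the axes, and with curvature at most $1/10$. For $\cT_3$, rotate it by $\pi/4$. If $P$ is a cell or one of the $Q^l$, let $P^\circ$ be the union of the translates of $rK_0$ contained in $P$, and put $\ell_P=\dist(\cdot,\R^2\setminus P^\circ)$. On $\{0<\ell_P<5r\}$ this function is smooth, its level sets are closed curves within $O(r)$ of $\partial P$, and
\[
|\nabla\ell_P|=1,\qquad|\nabla^2\ell_P|\lesssim r^{-1}.
\]
Moreover $P\subset P'$ implies $\ell_P\le\ell_{P'}$. Hence the \emph{collars}
\[
\{r\le\ell_{Q^l}\le2r\}\qquad\text{and}\qquad\{3r\le\ell_c\le4r\}\quad(c\text{ a cell})
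\]
in one plane are pairwise disjoint.

Call a smooth function on $\R^{2m}$ \emph{adapted} if, in each variable $z_i$ separately, it is locally constant off the collars and depends only on the corresponding $\ell$ on each collar. Adapted functions form an algebra. The flow of an adapted $H$ fixes $z_i$ if it lies in no collar. Otherwise it slides $z_i$ along its level curve at the constant speed $\nabla_{z_i}H\cdot\nabla\ell$. Thus the flow preserves every adapted function. In particular, \emph{adapted flows commute, and they keep each $z_i$ in its tile.}

The time-$T$ flow of $\ell$ preserves both $\ell$ and the unit field $J\nabla\ell$. Its differential is therefore triangular and unipotent in the frames $(J\nabla\ell,\nabla\ell)$, with off-diagonal entry $O(|T|/r)$. Now let $H$ be adapted, with $|\nabla H|\lesssim r^{-1}$ and $|\nabla^2H|\lesssim r^{-2}$. Its speeds are $O(r^{-1})$ and have gradients $O(r^{-2})$. By the chain rule,
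\begin{equation}\label{eq:lip}
|D_w\phi_H^u|\lesssim r^{-2}\qquad(|u|\le1).
\end{equation}

\textbf{Step 3: Splitting Off the Grid.}\\
For tiles $Q$ and cells $c$ of the $i$-th plane, put
\[
\Sigma_Q=\eps\sum_{l=1}^k\theta(\ell_{Q^l}/r-1),\qquad b_c=\theta(\ell_c/r-3),\qquad\chi_i=1-\sum_cb_c(z_i).
\]
On $Q$, the staircase $\Sigma_Q$ is within $O(\eps)$ of the pyramid. Summing over products of tiles, define
\[
S=\sum_{Q_1,\dots,Q_m}a(\text{center of }Q_1\times\dots\times Q_m)\prod_i\Sigma_{Q_i}(z_i).
\]
Then $|S-G_\nu|\lesssim\eps$. We split $S$ into adapted functions:
\[
S=N+W_1+\dots+W_m,\qquad N=S\chi_1\cdots\chi_m,\qquad W_i=S\chi_1\cdots\chi_{i-1}(1-\chi_i).
\]

The function $S$ does not depend on $z_i$ while $z_i$ stays in the support of one $b_c$. Therefore $W_i=\sum_cb_c(z_i)\,g_c$, where each $g_c$ is an adapted function of the other variables. Let $v$ be an edge vector of the cells in the $i$-th plane, parallel to $(1,0)$ for $\cT_1,\cT_2$ and to $(1,-1)$ for $\cT_3$. Let $T_i^u$ be the translation of $z_i$ by $uv$. The adapted function
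\[
U_i=\sum_cb_c(z_i)\sum_{l\ge1}g_{c-lv}
\]
satisfies, by telescoping,
\begin{equation}\label{eq:cobound}
U_i\circ T_i^1-U_i=W_i .
\end{equation}

One of the two reflections in the definition of a balanced function reverses $v$. It preserves the tiling and each row $\{c+lv\}_{l\in\Z}$, and it changes the sign of $S$. So the $g_c$ sum to zero along each row, and $U_i$ is supported in a fixed ball. A row contains $O(\eps^{-2})$ nonzero terms, and $h\eps^{-2}\le1$. Hence \eqref{eq:lip} applies to $hU_i$, as it does to $hN$, $hW_i$ and their sums and differences.

\textbf{Step 4: The Isotopy in One Slot.}\\
We use $m+2$ stages. Stage $0$ occupies $I_j$, and the others share the rest of the slot equally. On a stage $[t',t'']$ put $u=\theta((t-t')/(t''-t'))$, so that the concatenation is smooth. Outside stage $0$ we have $|\dot u|\lesssim h^{-1}$ and $|\ddot u|\lesssim h^{-2}$. With $A_i=N+W_1+\dots+W_i$, set
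\begin{align*}
\text{stage }0:\quad&\psi_t=\phi_N^{uh}\,\Psi,\\
\text{stage }i\ \ (1\le i\le m):\quad&\psi_t=T_i^{-u}\,\phi_{U_i}^h\,T_i^u\,\phi^h_{A_{i-1}-U_i}\,\Psi,\\
\text{stage }m+1:\quad&\psi_t=\phi_{f_\nu}^{uh}\,\phi_{f_{\nu-1}}^{-uh}\,\phi_S^{(1-u)h}\,\Psi .
\end{align*}
Adapted flows commute and $T_i^{-1}\phi_{U_i}^hT_i^1=\phi^h_{U_i\circ T_i^1}$. So by \eqref{eq:cobound}, stage $i$ runs from $\phi_{A_{i-1}}^h\Psi$ to $\phi^h_{A_i}\Psi$. Since $A_0=N$ and $A_m=S$, the stages fit together, and the last one ends at $\phi^h_{f_\nu}\phi_a^{nh}$.

Every factor to the left of $\Psi$ moves points by $O(\eps)$. Each stage contains at most two adapted flows, so \eqref{eq:lip} and $r\le h$ give $|D\psi|\lesssim r^{-4}$. This proves (i).

\textbf{Step 5: The Energy Outside $I$.}\\
The translation $T_i^u$ is generated by a linear function $\kappa(z_i)$ with $|\nabla\kappa|\le\eps^2$. By the composition rule, the Hamiltonian of stage $i$ is
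\[
\dot u\,(\kappa\circ\phi_{U_i}^{-h}-\kappa)\circ T_i^u .
\]
It is supported in a fixed ball. The flow of $U_i$ keeps $z_i$ in its \emph{cell}, because $\nabla_{z_i}U_i$ is supported in the collars of cells. Hence $|\cE|\lesssim h^{-1}\eps^2\eps^2=\eps$. Explicitly,
\[
\cE=\dot u\,\bigl[\kappa(\phi^h_{A_{i-1}-U_i}\Psi w)-\kappa(\psi_tw)\bigr],
\]
which gives $|D\cE|\lesssim h^{-2}+h^{-1}r^{-4}\lesssim r^{-5}$.

In stage $m+1$ put $w'=\phi_S^{(1-u)h}\Psi w$ and $w''=\phi_{f_{\nu-1}}^{-uh}w'$. Each flow preserves its own Hamiltonian, so
\[
\cE=h\dot u\,\bigl[f_\nu(w'')-f_{\nu-1}(w')-S(w')\bigr].
\]
As $|w''-w'|\lesssim\eps^2$, the bounds \eqref{eq:f} and $|S-G_\nu|\lesssim\eps$ give $|\cE|\lesssim\eps$. The same formula gives $|D\cE|\lesssim r^{-3}$. This proves (ii).

\textbf{Step 6: The Energy on $I$.}\\
In stage $0$,
\[
\cE=\frac hr\,\rho,\qquad\text{where}\quad\rho(t,w)=\theta'\Bigl(\frac{t-j\Delta}r\Bigr)N(\Psi w).
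\]
By \eqref{eq:flat}, the first factor of $\rho$, the $\Sigma_Q$ and the $\chi_i$ are bounded functions $\xi$ with $|D\xi|\lesssim r^{-1}|\xi|^{1-\eta}$. This property passes to products, and it passes to $S$ because the summands of $S$ have disjoint supports. So it holds for $\rho$, and
\[
|D\cE|\lesssim r^{-1}(h/r)^\eta|\cE|^{1-\eta}\le r^{-1-\eta}(1+|\cE|).
\]
This proves (iii).

Where $N\ne0$, \emph{every} $z_i$ lies within $O(r)$ of the cell edges in a bounded part of its plane. These edges have total length $O(\eps^{-2})$. Thus $\{N\circ\Psi\ne0\}$ is covered by $O((\eps^{-2}r^{-1})^m)$ balls of radius $r$. There are $O(\eps^{-3})$ intervals $I_j$, each of length $r$, and $2m+3=2d+1$. This proves (iv).
\end{proof}

\section{Universal Approximation Off Small Sets}
\label{sec:flex}

\subsection{From One Shear to All Volume-Preserving Maps}

Call a vector field $X$ \emph{exact} if $\iota_X\omega^d$ has a compactly supported primitive. The next lemma is an elementary version of the maximality principle behind Gromov's alternative \citep{GromovPDR}.

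\begin{lemma}[Generation]
\label{lem:gen}
Let $\cG\subset\Vol_0(M)$ contain $\Ham(M)$, and be closed under composition and under $C^1$-limits with supports in a common compact set. Suppose that every point is the origin of a Darboux chart with this property: for each isotropic pair, $L_{\bu,\bv}\,\phi_H^1\,L_{\bu,\bv}^{-1}\in\cG$ for all $H$ supported in some neighborhood of the origin. Then $\cG$ contains the time-one map of every compactly supported time-dependent exact field.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the set of compactly supported fields whose flows lie in $\cG$ for all times. By the Lie--Trotter product formula, $\mathfrak g$ is a vector space. In one of the given charts, the push-forward of $J\nabla H$ by $L_{\bu,\bv}$ is
\[
L_{\bu,\bv}JL_{\bu,\bv}^\top\,\nabla\widetilde H=(J+\bv\bu^\top-\bu\bv^\top)\nabla\widetilde H,\qquad\widetilde H=H\circ L_{\bu,\bv}^{-1}.
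\]
A skew matrix orthogonal to every $\bv\bu^\top-\bu\bv^\top$ is a multiple of $J$. So $J$ and finitely many of these matrices span all skew matrices. Therefore $A\nabla H\in\mathfrak g$ for every constant skew matrix $A$ and every $H$ supported in some fixed neighborhood of the origin.

Apply a partition of unity to the primitive of an exact field and expand each piece in coordinates. This writes the field as a finite sum of such fields $A\nabla H$, so it lies in $\mathfrak g$. Finally, a time-dependent flow is a $C^1$-limit of products of flows of the fields frozen in time.
\end{proof}

\subsection{The Approximation Theorem}

\begin{theorem}[Universality Above Half the Dimension]
\label{thm:flex}
Let $(M,\omega)$ be a symplectic manifold of dimension $2d\ge4$, and let $g$ be a gauge with $\liminf_{r\to0}g(r)/r^d=0$. Then every $F\in\Vol_0(M)$ is $g$-approximable.
\end{theorem}

\begin{proof}
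Let $\cA$ be the set of compactly supported $g$-approximable homeomorphisms of $M$.

\textbf{Step 1: Closure Properties.}\\
Clearly $\cA$ contains every compactly supported homeomorphism that is a uniform limit of its elements. It is also closed under composition. Given $F_1,F_2\in\cA$ and $\eps>0$, use the uniform continuity of $F_2$ to choose $\phi_1$ with $\dist(F_2\phi_1,F_2F_1)\le\eps/2$ off a set of content less than $\eps/2$. With $\phi_1$ fixed, choose $\phi_2$ within $\eps/2$ of $F_2$ off a set $E$ so small that $\cH^g(\phi_1^{-1}E)<\eps/2$. Then $\phi_2\phi_1$ is the required approximation of $F_2F_1$.

\textbf{Step 2: A Compactly Supported Model in $\R^{2d}$.}\\
Identify the first plane with $\mathbb C\ni z_0$. In this proof we use the symplectic polar coordinates $t=2-\pi|z_0|^2$ and $\tau=-\arg(z_0)/2\pi$. For $\psi_t$ as in Proposition~\ref{prop:key}, formula \eqref{eq:susp} becomes
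\[
\widehat\psi(z_0,w)=\bigl(e^{2\pi i\cE(t,w)}z_0,\ \psi_t(w)\bigr).
\]
This is a symplectic diffeomorphism of $\R^{2d}$ supported in $\{t\ge0\}\times B$. The suspensions of $t\mapsto\psi_{\lambda t}$, $0\le\lambda\le1$, join it to the identity. Hence it is generated by a Hamiltonian supported in a ball that is independent of $\eps$ and $r$.

Define the homeomorphism $F_a(z_0,w)=(z_0,\phi_a^{\bar t}(w))$, where $\bar t=\min(1,\max(0,t))$. By (i), (ii) and (iv), $|\widehat\psi-F_a|\lesssim\eps$ outside a set covered by $O(\eps^{-2d-1}r^{-d})$ balls of radius $r$. The content of this set is $O(\eps^{-2d-1}g(r)r^{-d})$. Choosing first $\eps$ and then $r$, we see that $F_a$ is $g$-approximable. So is its inverse $F_{-a}$.

\textbf{Step 3: Exact Fields.}\\
Take $a=y_1$ on a ball of radius $2$. Near a point with $t=1/2$ and $w$ the center of this ball, $F_a$ is given by $L$ in the coordinates $(t,\tau,w)$. By the extension fact, there are $\alpha,\beta\in\Ham(\R^{2d})$ such that $\alpha F_a\beta=L$ near the origin, in Cartesian coordinates.

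Given an isotropic pair, conjugate by a linear symplectic map and then by a homothety. We obtain a homeomorphism $\widetilde F$ that equals $L_{\bu,\bv}$ near the origin. The maps $\widetilde F^{\pm1}$, and the Hamiltonians of their approximations, are supported in a ball as small as we wish. Transplanting to a Darboux chart gives $\widetilde F^{\pm1}\in\cA$. For $H$ supported near the origin,
\[
L_{\bu,\bv}\,\phi^1_H\,L_{\bu,\bv}^{-1}=\widetilde F\,\phi_H^1\,\widetilde F^{-1}\in\cA .
\]
So Lemma~\ref{lem:gen} applies to $\cG=\cA\cap\Vol_0(M)$.

\textbf{Step 4: Removing the Flux.}\\
Let $X$ be any compactly supported divergence-free field, with flow $\varphi_X^u$. The class of $\iota_X\omega^d$ in $H^{2d-1}_c(M;\R)\cong H_1(M;\R)$ is dual to a real combination of finitely many embedded loops. Using their Thom forms, choose a divergence-free field $Y$ with the same class and with support within distance $r$ of the loops.

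The isotopy $\varphi_X^u\varphi_Y^{-u}$ is generated by the exact fields $X-(\varphi_X^u)_*Y$, so its time-one map lies in $\cA$. This map agrees with $\varphi^1_X$ off the support of $Y$. That support has content $O(g(r)/r)$, which can be made arbitrarily small. Hence $\varphi_X^1\in\cA$. Every element of $\Vol_0(M)$ is a uniform limit of products of such maps, and Step~1 finishes the proof.
\end{proof}

\section{Universal Approximation in Sobolev Norms}
\label{sec:sobolev}

From here on $(t,\tau)$ are Cartesian coordinates again. The exceptional set now contributes to the error. On it, the suspension throws points a distance of order $\Delta/r$ in the $\tau$ direction. We first fold these long, thin spikes into short, wide ones.

\begin{lemma}[Folding the Spikes]
\label{lem:fold}
Let $\Omega_0=[0,1]^2\times Q_0$ with $Q_0\subset\R^{2m}$ a cube, and let $r\le\Delta/4$. Suppose that, for $w\in Q_0$, the energy of a Hamiltonian isotopy $\psi_t$ satisfies Proposition~\ref{prop:key}\textup{(iii)}, and that $|\cE|\le1$ for $t\notin I$. Then there is a smooth symplectic embedding $\phi$ of $\Omega_0$ with
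\[
\phi=\widehat\psi\quad\text{for }t\notin I,\qquad\phi=\bigl((t,\tau)+\zeta,\ \psi_t(w)\bigr)\quad\text{for }t\in I.
\]
Here $\zeta$ vanishes where $\cE$ does. Extended by zero for $t\notin I$, it satisfies $|\zeta|\lesssim\log(1/r)$ and is $O(r^{-1-\eta})$-Lipschitz for each $0<\eta<1$.
\end{lemma}

\begin{proof}
Put $R=4C+3$, with $C$ as in (iii). Choose a smooth function $\mu$ with $1\le\mu(q)\le1+|q|/R$, equal to $1$ for $|q|\le R$ and to $|q|/R$ for $|q|\ge2R$. Let $\lambda(q)=\int_0^q1/\mu$. The maps
\[
\beta_j(t,q)=\bigl(j\Delta+(t-j\Delta)\mu(q),\ \lambda(q)\bigr)
\]
are area-preserving diffeomorphisms of the plane, equal to the identity for $|q|\le R$. Put $\phi=(\beta_j\times\mathrm{id})\circ\widehat\psi$ for $t\in I_j$, and $\phi=\widehat\psi$ otherwise.

Write $q=\tau-\cE$. We have $|q|<R$ for $t\notin I$ and for $t$ near $\partial I$, so $\phi$ is smooth and symplectic. For $t\in I_j$,
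\[
0\le(t-j\Delta)\mu(q)\le r+(r+C\Delta)/R<\Delta .
\]
The second coordinate of an image point determines $q$. If $|q|\le R$, the point was not moved by the folding. If $|q|>R$, its first coordinate determines $j$. As $\widehat\psi$ is injective, so is $\phi$.

The bound on $|\zeta|$ follows from $|\lambda(q)|\lesssim\log(2+|q|)$. By (iii), the derivatives of the first two components of $\phi$ on $I$ are bounded by constant multiples of
\[
\mu(q)+r(1+|D\cE|)\lesssim r^{-1-\eta}\qquad\text{and}\qquad\frac{1+|D\cE|}{1+|\cE|}\lesssim r^{-1-\eta}.
\]
Since $\zeta=0$ for $t\in\partial I$, the Lipschitz bound holds on all of $\Omega_0$.
\end{proof}

\begin{theorem}[Sobolev Universality]
\label{thm:sobflex}
Let $0<s<1$ and $1\le p<\infty$, and assume that $sp<1$ or $sp<d(1-16s)$. Then every smooth volume-preserving embedding of a closed cube $\Omega\subset\R^{2d}$ into $\R^{2d}$ is a limit in $W^{s,p}(\Omega)$ of elements of $\Ham(\R^{2d})$.
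\end{theorem}

\begin{proof}
Fix a balanced $a$ and a unit cube $Q_0$ on which $\phi_a^t(w)=w+te_{x_1}$ for $0\le t\le1$. We first approximate $L$ on $\Omega_0=[0,1]^2\times Q_0$. By the extension fact, it suffices to do so by symplectic embeddings. For $\phi$ as in Lemma~\ref{lem:fold}, write $\phi-L=(\zeta,0)+\xi$.

\textbf{Step 1: The Shear When $sp<d(1-16s)$.}\\
Here $s<1/16$. The number $\gamma=16s/3$ therefore satisfies
\[
\gamma<\tfrac13,\qquad\gamma(1-s)>5s,\qquad(2d+1)\gamma<16ds<d-sp .
\]
Apply Proposition~\ref{prop:key} with $r=\eps^{1/\gamma}$, and then Lemma~\ref{lem:fold}. Both are applicable for small $\eps$, by the first inequality. By (i) and (ii), $|\xi|\lesssim\eps$ and $\xi$ is $O(r^{-5})$-Lipschitz. By (iv), $\zeta$ vanishes outside a set of volume $O(\eps^{-2d-1}r^d)$. Now \eqref{eq:interp} gives
\[
\|\xi\|_{W^{s,p}}\lesssim r^{\gamma(1-s)-5s},\qquad
\|\zeta\|^p_{W^{s,p}}\lesssim r^{\,d-(2d+1)\gamma-(1+\eta)sp}\,\log^p(1/r).
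\]
If $\eta$ is small, both tend to zero with $\eps$.

\textbf{Step 2: The Shear When $sp<1$.}\\
Here a staircase suffices. Put $\varsigma(t)=\Delta\sum_j\theta((t-j\Delta)/r)$ and $\psi_t(w)=w+\varsigma(t)e_{x_1}$. Use the Hamiltonian $\varsigma'(t)(y_1+c)$, with $c$ such that $y_1+c\ge1$ on $Q_0$. The energy vanishes off $I$ and satisfies (iii) by \eqref{eq:flat}, so Lemma~\ref{lem:fold} applies. For fixed $\Delta$ and small $\eta$,
\[
\|\zeta\|^p_{W^{s,p}}\lesssim\Delta^{-1}r^{1-(1+\eta)sp}\log^p(1/r)\longrightarrow0\qquad(r\to0).
\]
The function $\xi=(\varsigma(t)-t)e_{x_1}$ is bounded by $\Delta$, and its total variation in $t$ is at most $2$. So $\int|\xi(z+v)-\xi(z)|^p\,dz\lesssim\Delta^{p-1}\min(\Delta,|v|)$. Since $sp<1$, this gives $\|\xi\|_{W^{s,p}}\lesssim\Delta^{1-s}$, uniformly in $r$. Now let $\Delta\to0$.

\textbf{Step 3: General Maps.}\\
Let $\cA$ be the set of Lipschitz maps of $\R^{2d}$ that are $W^{s,p}$-limits of elements of $\Ham(\R^{2d})$ on every cube. It contains the affine symplectic maps, by the extension fact. It contains $L$, since $L$ is linear and $\Omega_0$ can be translated and rescaled to any cube.

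The set $\cA$ is closed under composition. Let $F_1,F_2\in\cA$, and let $\phi_n\to F_1$ on a cube. For fixed $n$, the map $F_2\phi_n$ is a limit of elements of $\Ham(\R^{2d})$, because precomposition with a fixed diffeomorphism is continuous on $W^{s,p}_{\rm loc}$. Pass to a subsequence along which $\phi_n\to F_1$ almost everywhere. The integrands that define $\|F_2\phi_n-F_2F_1\|_{W^{s,p}}$ then tend to zero almost everywhere. As $F_2$ is Lipschitz, they are dominated by a sequence that converges in $L^1$. Hence $F_2\phi_n\to F_2F_1$, and $F_2F_1\in\cA$.

It follows that all $L_{\bu,\bv}^{\pm1}$ lie in $\cA$, so Lemma~\ref{lem:gen} applies to $\cA\cap\Vol_0(\R^{2d})$. Every compactly supported divergence-free field on $\R^{2d}$ is exact. Thus $\Vol_0(\R^{2d})\subset\cA$, and the extension fact completes the proof.
\end{proof}

\section{Rigidity and Sharpness}
\label{sec:rigid}

We use two published theorems.
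\begin{enumerate}
\item \textbf{Laudenbach--Sikorav \citep{LS}:} If Lagrangian embeddings of a closed $d$-manifold into $\R^{2d}$ converge uniformly to a smooth embedding, then the limit is Lagrangian.
\item \textbf{Gromov \citep{Gromov85}:} A closed embedded exact Lagrangian submanifold of $T^*\mathbb T^d$ meets the zero section.
\end{enumerate}

\begin{theorem}[Rigidity at Half the Dimension]
\label{thm:rigid}
Let $O\subset M$ be open and let $F:O\to M$ be a smooth volume-preserving embedding. Suppose there are symplectic embeddings $\phi_n:O\to M$ and numbers $\eps_n\to0$ such that the sets $E_n=\{\dist(\phi_n,F)>\eps_n\}$ satisfy $\cH^d(E_n)\to0$. Then $F$ is symplectic. In particular, if $\liminf_{r\to0}g(r)/r^d>0$, then every $g$-approximable volume-preserving diffeomorphism is symplectic.
\end{theorem}

\begin{proof}
We may assume that $O$ is a Darboux ball and that $F(O)$ lies in a Darboux chart.

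\textbf{Step 1: Avoiding the Exceptional Set.}\\
Let $\Lambda\subset O$ be the image of a product of $d$ small circles under an affine symplectic map. Let $\mathbb D$ be a flat disc filling one of the circle factors, so that $\int_{\mathbb D}\omega\ne0$. Since $d\ge2$, the set $Z=\Lambda\cup\mathbb D$ is covered by $O(\rho^{-d})$ balls of radius $\rho$, for every $\rho\le1$. So the vectors $v$ for which $Z+v$ meets a given ball of radius $\rho$ form a set of volume $O(\rho^d)$. The vectors for which $Z+v$ meets $E_n$ therefore form a set of volume $O(\cH^d(E_n))$.

Choose $v_n\to0$ with $(Z+v_n)\cap E_n=\emptyset$ for large $n$. Then $\iota_n=\phi_n(\cdot+v_n)$ converges to $F$ uniformly on $Z$.

\textbf{Step 2: The Form Up to Sign.}\\
By Laudenbach--Sikorav, $F(\Lambda)$ is Lagrangian. Every isotropic pair at every point of $O$ is tangent to some such $\Lambda$. Hence $F^*\omega=c\,\omega$ for a continuous function $c$. Volume preservation gives $c^d=1$, so $c$ is constant.

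\textbf{Step 3: The Sign.}\\
This step is the rigidity of the Liouville class of tori, due to Benci and Sikorav (see \citep[Section~2]{MO}). Identify a neighborhood of $F(\Lambda)$ with a neighborhood of the zero section in $T^*\mathbb T^d$. Let $\vartheta$ be the canonical primitive of $\omega$ there, and let $\vartheta_0$ be a primitive on the chart. For large $n$, $\iota_n|_\Lambda$ is homotopic to $F|_\Lambda$ in this neighborhood.

Translating $\iota_n(\Lambda)$ in the fibers by the constant covector that cancels the periods of $\iota_n^*\vartheta$ makes it exact. The translate meets the zero section by Gromov's theorem, so those periods tend to zero. On the other hand, $\vartheta-\vartheta_0$ is closed and $F^*\vartheta=0$ on $\Lambda$. By Stokes' theorem,
\[
\int_{\partial\mathbb D}\iota_n^*\vartheta=\int_{\partial\mathbb D}(\iota_n^*\vartheta_0-F^*\vartheta_0)=(1-c)\int_{\mathbb D}\omega .
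\]
Therefore $c=1$.

For the last assertion, the hypothesis on $g$ gives $\cH^d\le C\,\cH^g$.
\end{proof}

Every $\Vol_0(M)$ contains non-symplectic maps, for instance maps equal to $L$ near the origin of a chart. So the condition on $g$ in Theorem~\ref{thm:flex} is necessary as well as sufficient.

\begin{theorem}[Sobolev Rigidity]
\label{thm:sobrigid}
Let $0<s<1$ and $1\le p<\infty$. Assume that $sp>d$, or that $s>1/2$ and $sp\ge1$. If a smooth volume-preserving embedding $F$ of a cube $\Omega$ is a limit in $W^{s,p}(\Omega)$ of smooth symplectic embeddings $\phi_n$, then $F$ is symplectic.
\end{theorem}

\begin{proof}
\textbf{(1) The case $sp>d$:}\\
Put $\xi=\phi_n-F$. For a dyadic subcube $P$ of side $l$, let $\xi_P$ be the mean of $\xi$ on $P$, and let $\nu(P)$ be the double integral in the Sobolev norm taken over $P\times P$. For a child $P'$ of $P$, Jensen's inequality gives
\[
|\xi_{P'}-\xi_P|^p\lesssim l^{sp-2d}\nu(P).
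\]
Fix $\delta>0$ and call $P$ heavy if $\nu(P)>\delta^pl^d$. If $z$ lies in no heavy cube, then summing over scales and using $sp>d$ gives $|\xi(z)-\xi_\Omega|\le C\delta$. The maximal heavy cubes have disjoint interiors, so their sides satisfy $\sum l^d\le\delta^{-p}\nu(\Omega)$. Taking $\delta=\|\xi\|_{W^{s,p}}^{1/2}$, we obtain the hypothesis of Theorem~\ref{thm:rigid} on the interior of $\Omega$.

\textbf{(2) The case $s>1/2$ and $sp\ge1$:}\\
We use two standard facts \citep{Triebel}. First, on a product $S^1\times P$ with $P$ a cube, the integral over $P$ of the $p$-th powers of the $W^{s,p}(S^1)$-norms of the slices is at most $C\|\xi\|^p_{W^{s,p}}$. Second, $W^{s,p}(S^1)\subset W^{1/2,2}(S^1)$ in the present range of exponents.

Take a circle in the interior of $\Omega$ parallel to a coordinate plane, and use polar coordinates near it. By the two facts, a subsequence of $\phi_n$ converges to $F$ in $W^{1/2,2}$ on almost every nearby circle of this coordinate system. By Fourier series, the action $\oint x\cdot dy$ is continuous on $W^{1/2,2}(S^1)$. So $\int_{\mathbb D}F^*\omega=\int_{\mathbb D}\omega$ for the flat discs $\mathbb D$ bounded by these circles, and by continuity for the disc bounded by the original one. That circle was arbitrary, so $F^*\omega=\omega$.
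\end{proof}

\section{Realization by Symplectic Generative Networks}
\label{sec:sgn}

Fix a step size. By an \emph{SGN core} we mean a finite iterate of the leapfrog map of a single Hamiltonian $K(y)+V(x)$, where $K$ and $V$ are $\tanh$ networks with one hidden layer. This is the separable parameterization of \citep{Aich}. Rescaling $K$ and $V$, we take the step size to be $1$. One step is then
\[
y\leftarrow y-\tfrac12\nabla V(x),\qquad x\leftarrow x+\nabla K(y),\qquad y\leftarrow y-\tfrac12\nabla V(x).
\]
We call the updates of $y$ \emph{kicks} and the updates of $x$ \emph{drifts}. Every core is a symplectic diffeomorphism.

\begin{proposition}[One Hamiltonian Suffices]
\label{prop:sgn}
On any closed cube $\Omega$, every $\phi\in\Ham(\R^{2d})$ is a $C^1$-limit of SGN cores.
\end{proposition}

\begin{proof}
Finite compositions of kicks and drifts with arbitrary smooth potentials approximate $\phi$ in $C^1(\Omega)$ \citep[Corollaries~1.1 and~1.2]{BT}. Padding with zeros, write such a composition as kicks by $V_1,\dots,V_n$ alternating with drifts by $K_1,\dots,K_{n-1}$, where $n\ge2$. We encode it in one pair $(K,V)$ by sending each step to a different region of space.

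Choose $\alpha_j,\beta_j\in\R^d$ with $\alpha_0=\alpha_{n+1}=0$, $\alpha_n=-\alpha_1$ and $\beta_0=\beta_n=0$. Take $\alpha_0,\dots,\alpha_n$ very far apart, and likewise $\beta_0,\dots,\beta_{n-1}$. On large disjoint balls around these points put
\begin{align*}
V(x)&=0\ \text{ near }0,& V(x)&=V_j(x-\alpha_j)-(\beta_j-\beta_{j-1})\cdot x\ \text{ near }\alpha_j&&(1\le j\le n),\\
K(y)&=\alpha_1\cdot y\ \text{ near }0,& K(y)&=K_j(y-\beta_j)+(\alpha_{j+1}-\alpha_j)\cdot y\ \text{ near }\beta_j&&(1\le j<n),
\end{align*}
and extend smoothly.

Run $n+1$ leapfrog steps from a point of $\Omega$. The first and last half kicks vanish, and the others merge into $n$ full kicks. By induction, the state after the $j$-th full kick is that of the given composition, translated by $(\alpha_j,\beta_j)$. The last drift removes the remaining translation $(\alpha_n,0)$. So the iterate equals the given composition on $\Omega$.

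Finally, $\tanh$ networks with one hidden layer are $C^2$-dense on compact sets \citep{Hornik}. Replacing $K$ and $V$ by such networks changes the iterate arbitrarily little in $C^1(\Omega)$.
\end{proof}

\begin{corollary}[Expressivity of SGNs]
\label{cor:sgn}
Let $F$ be a smooth volume-preserving embedding of a closed cube $\Omega\subset\R^{2d}$ that is not symplectic.
\begin{enumerate}
\item There is, for every $\eps>0$, an SGN core $\Phi$ with $\cH^g\{z\in\Omega:|\Phi(z)-F(z)|>\eps\}<\eps$ if and only if $\liminf_{r\to0}g(r)/r^d=0$.
\item The map $F$ is a $W^{s,p}$-limit of SGN cores for the exponents of Theorem~\ref{thm:sobflex}. It is not such a limit for the exponents of Theorem~\ref{thm:sobrigid}.
\end{enumerate}
\end{corollary}

\begin{proof}
Extend $F$ to an element of $\Vol_0(\R^{2d})$. The positive statements follow from Theorems~\ref{thm:flex} and~\ref{thm:sobflex} together with Proposition~\ref{prop:sgn}. The negative ones follow from Theorems~\ref{thm:rigid} and~\ref{thm:sobrigid}, since cores are symplectic.
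\end{proof}

Part 1 gives a guarantee that does not depend on the latent distribution. If a probability measure $\mathbb P$ on $\Omega$ gives mass at most $C\rho^\sigma$ to every ball of radius $\rho$, then $\mathbb P(E)\le C\,\cH^\sigma(E)$. So for $\sigma>d$, a single core satisfies $\mathbb P\{|\Phi-F|>\eps\}\le C\eps$ for all such measures at once, including those concentrated on sets of lower dimension.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Symplectic maps, and SGN cores among them, approximate volume-preserving maps uniformly once a suitable exceptional set is removed. That set can be made negligible in every dimension above $d$, and in dimension $d$ it cannot. The construction has polynomial derivative bounds, which is why it also gives convergence in Sobolev spaces.

Two questions are not settled here.
\begin{enumerate}
\item \textbf{The Remaining Sobolev Exponents:} For $s\le1/2$, our theorems leave open the window
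\[
\max\{1,\ d(1-16s)\}\le sp\le d .
\]
We have not optimized the constant $16$. We do not know whether universality holds for all $sp<d$ at some fixed $s>0$.
\item \textbf{Network Size:} Proposition~\ref{prop:key} is quantitative, but Lemma~\ref{lem:gen} and Proposition~\ref{prop:sgn} are not. We therefore obtain no bound on the width or on the number of leapfrog steps needed for a given accuracy.
\end{enumerate}

\end{document}
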